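# A Short Proof That Finding Optimal Two-Dimensional Association Rules for Categorical Attributes Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a database with two categorical conditional attributes and a binary target attribute. The task is to choose a set of values of each conditional attribute so as to cover as many positive records as possible, subject to an upper bound on the total number of records covered. Fujisawa, Hamuro, Katoh, Tokuyama and Yada proved that the decision version is NP-complete, using the balanced complete bipartite subgraph problem with a prime parameter. We give a proof of a few lines, directly from *independent set*, in which the database has one positive record per vertex and one negative record per edge. A second short reduction, directly from *clique*, covers the special case in which every pair of values occurs in exactly one record. Finally, when a pair of values may occur in many records, the first reduction shows that the optimum cannot be approximated in polynomial time within $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$, unless $\mathrm{P}=\mathrm{NP}$. Here $n$ is the total number of values of the two conditional attributes.

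## 1 Introduction

Association rules describe groups of records in which a target condition holds unusually often. A typical use is direct mail: a retailer can afford only a limited number of letters and wants them to reach many buyers. With this application in mind, Fujisawa et al. [2] studied rules of the form "$A\in U$ and $B\in V$", where $A$ and $B$ are categorical attributes. They asked for the rule that covers the most positive records among those that cover at most $M$ records in total. They proved that this problem, called $P$, is NP-complete [2, Lemma 1], and then designed algorithms for it based on semidefinite programming. This paper concerns the hardness result.

The proof in [2], which is the only earlier proof for $P$ that we know, rests on three steps. First, *clique* is reduced to the problem of finding $K_{m,m}$ in a bipartite graph. This step is cited from Johnson [3], who remarked that many readers had failed to reconstruct it (see the account in [6]). Second, $m$ is taken to be a prime whose square exceeds the number of vertices, which needs a padding argument that [2] leaves to the reader. Third, primality forces a biclique with $m^2$ edges to be balanced. One could start instead from the *maximum edge biclique* problem, but the work then lies in the hardness of that problem, proved by Peeters [7] and recently, in a stronger form, by Manurangsi [5]. There is also an immediate reduction from *subset sum*, but it uses exponentially large counts and says nothing about a database given as a list of records.

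We show that neither bicliques nor primes are needed. If the positive records lie on the diagonal, then the positive records covered by $U\times V$ correspond to the single set $U\cap V$, and negative records can forbid pairs of its elements. The only fact we cite for this proof is the NP-completeness of *independent set* [4].

The diagonal encoding itself is known. The closest work is that of Tan [8, Lemma 4 and Theorem 1], who used it to prove NP-completeness and $n^{1-\varepsilon}$ inapproximability of the maximum weight biclique problem with weights $-1,0,1$. Our table is essentially his matrix for the complementary graph. His proof uses an exchange argument to make the two sides equal and to remove negative entries. In $P$ the support bound excludes negative records outright, so no such argument is required. To our recollection, Dawande et al. [1] used diagonal weights for a weighted biclique problem still earlier, and also proved hardness of finding a biclique with a prescribed number of edges. Our contribution is the simpler proof for $P$.

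Section 2 contains the complete proof of the theorem. The instances built in [2] have exactly one record for each pair of values, a restriction that is not part of the statement proved there. So that nothing is lost, Section 3 gives a direct proof for that case too. Section 4 derives the consequence for approximation.

## 2 Problem Formulation

We use the notation of [2]. Each record has a value of $A$ in a finite set $\mathrm{dom}(A)$, a value of $B$ in a finite set $\mathrm{dom}(B)$, and a label, *positive* or *negative*. Put $n_A=|\mathrm{dom}(A)|$, $n_B=|\mathrm{dom}(B)|$ and $n=n_A+n_B$. The cell $(i,j)$ holds $s_{ij}\ge 0$ records, of which $h_{ij}$ are positive. For a set $S$ of cells, the *support* $s(S)$ is the number of records in $S$, and the *hit* $h(S)$ is the number of positive records in $S$. Given a positive integer $M$, the problem is

$$
\begin{aligned}
P:\quad \text{maximize}\quad & h(U\times V)\\
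\text{subject to}\quad & U\subseteq \mathrm{dom}(A),\quad V\subseteq \mathrm{dom}(B),\\
& s(U\times V)\le M .
\end{aligned}
$$

The decision version has a further input $K$ and asks for a rectangle $U\times V$ with

$$
s(U\times V)\le M\quad\text{and}\quad h(U\times V)\ge K. \tag{1}
$$

It belongs to NP, since (1) is checked by counting. When $K=M$, condition (1) says that the rectangle contains exactly $M$ records, none of them negative.

All our reductions list the records explicitly. The results therefore hold whether the input is the database itself or its table of counts, in unary or in binary.

**Theorem 1.** *The decision version of $P$ is NP-complete, even if every cell holds at most one record and $K=M$.*

*Proof.* Let a graph $G=(X,E)$ and an integer $k\ge1$ be an instance of *independent set*. Set $\mathrm{dom}(A)=\mathrm{dom}(B)=X$ and $K=M=k$. Create

- a positive record in the cell $(v,v)$ for each vertex $v$, and
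- a negative record in the cell $(u,v)$ for each edge $\{u,v\}$, with its ends in an arbitrary order.

If $I$ is an independent set of size $k$, then $I\times I$ contains $k$ positive records and no negative one, so it satisfies (1).

Conversely, suppose that $U\times V$ satisfies (1), so that it contains $k$ positive records and no negative one. The positive records in it are those at $(v,v)$ with $v\in U\cap V$, so $|U\cap V|=k$. An edge with both ends in $U\cap V$ would have its negative record in $U\times V$. Hence $U\cap V$ is independent. ∎

## 3 One Record in Every Cell

We now treat the case in which $s_{ij}=1$ for all $i,j$, so that the support of a rectangle is its area. The vertex-edge incidence table used below is Johnson's [3] (see also [6, Lemma 3.3]), and the idea of fixing the shape of a rectangle through the divisors of its area is in [2]. Choosing the area to be a power of two lets us combine these in one reduction, with no search for a prime.

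**Theorem 2.** *The decision version of $P$ is NP-complete, even if every cell holds exactly one record and $K=M$.*

*Proof.* Let $G=(X,E)$ and $k$ be an instance of *clique* [4], and put $q=\binom k2$. We may assume $2\le k\le |X|$ and $q\le |E|$, since the other instances are trivial. Let $N$ be the least power of two greater than $|X|+|E|$. Form $\mathrm{dom}(A)$ from $X$, and $\mathrm{dom}(B)$ from $E$, by adding dummy values until

$$
n_A=N+k,\qquad n_B=N+|E|-q .
$$

Both sizes are less than $2N$, and $N\le 2(|X|+|E|)$, so the table has polynomial size. The record in cell $(i,j)$ is negative if $j$ is an edge and $i$ is one of its ends, and is positive otherwise. Set $K=M=N^2$.

If $Q$ is a clique of size $k$, let $U=\mathrm{dom}(A)\setminus Q$, and let $V$ consist of the $q$ edges inside $Q$ and the $N-q$ dummy values of $B$. Then $|U|=|V|=N$ and $U\times V$ contains no negative record, so (1) holds.

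Conversely, suppose that $U\times V$ satisfies (1). Then $|U|\,|V|=N^2$, so $|U|$ and $|V|$ are powers of two. Both are less than $2N$, hence at most $N$, hence equal to $N$. As $B$ has only $N-q$ dummy values, $V$ contains at least $q$ edges. There is no negative record in $U\times V$, so all ends of these edges lie among the $k$ values outside $U$. Thus $G$ has $\binom k2$ edges on at most $k$ vertices, which is a clique of size $k$. ∎

## 4 Hardness of Approximation

Repeating the negative records in the proof of Theorem 1 makes the reduction preserve the optimal value. We combine this with a theorem of Zuckerman [9], which is not used elsewhere in this paper. It states that, for every fixed $\delta>0$, approximating the size of a maximum clique in a $p$-vertex graph within a factor $p^{1-\delta}$ is NP-hard. By taking complements, the same holds for independent sets.

**Corollary 1.** *Fix $0<\varepsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, for every instance of $P$ with unrestricted cell counts, a feasible rectangle whose hit is within a factor $n^{1-\varepsilon}$ of the optimum.*

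*Proof.* Given a graph with $p$ vertices, build the database of Theorem 1, but with $p+1$ copies of each negative record, and set $M=p$. A feasible rectangle $U\times V$ contains no negative record, so $U\cap V$ is an independent set of size $h(U\times V)$. Conversely, every independent set $I$ gives a feasible rectangle $I\times I$ with hit $|I|$. An approximation for $P$ therefore gives one for *independent set* with the same ratio. Here $n=2p$, and $(2p)^{1-\varepsilon}\le p^{1-\varepsilon/2}$ whenever $p\ge 2^{2/\varepsilon}$. Smaller graphs can be solved exhaustively, so Zuckerman's theorem applies with $\delta=\varepsilon/2$. ∎

For a database given as a list of records, the exponent cannot be improved. Some row of an optimal rectangle carries at least a $1/n_A$ fraction of its hit, and that row is feasible by itself. Finding the best rectangle within a given row is a knapsack problem, which dynamic programming solves in time polynomial in the size of the database. Trying every row thus achieves the ratio $n_A\le n$.

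## 5 Conclusion

We have proved the NP-completeness of $P$ by writing down a graph as a database, with its vertices as positive records and its edges as negative records. We have also given a direct proof for tables with one record in every cell.

Two points bear on the request in [2] for a better approximation ratio.

(1) By Corollary 1, a ratio $n^{1-\varepsilon}$ for $P$ in general would imply $\mathrm{P}=\mathrm{NP}$. Such a guarantee will have to rely on restrictions on the data or on $M$.

(2) The proof of Corollary 1 uses very uneven supports. It gives no approximation bound for the case $s_{ij}=1$, or for the densest subgraph problem with a bound on the number of vertices.
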